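# Late samples correct the discount-factor mismatch as soon as trajectories cross

Claude

*Autonomous unpublished manuscript*

## Abstract

An on-policy buffer holds many transitions that occur long after the discount horizon $H=1/(1-\gamma)$. The $\gamma^t$ correction is unbiased but discards them. The averaging correction of Che, Vasan and Mahmood (2023) shares discount weights among visits to the same state, so it gains only once individual states recur. We show that late samples become useful much earlier, and we determine when.

Averaging $\gamma^t$ over all ways of re-threading the buffer into episodes gives an exactly unbiased correction, which can be sampled in polynomial time. For every finite episodic task, we bound its variance by the Cramér–Rao term plus a remainder governed by how often *trajectories* cross.

We then take tasks built on any symmetric transitive random walk with normalized resolvent $R$, and a buffer of $mH$ expected steps. State averaging needs $m\gtrsim\operatorname{tr}R$ to improve substantially on $\gamma^t$. Re-threading needs only $m\gtrsim\operatorname{tr}R^2$. Below that threshold no estimator, biased or not, gains more than a constant factor. On large expanders with $n$ states the threshold is $n/H$ samples rather than $n$. On $D$-dimensional grids with a diffusive horizon, the number of episodes needed is independent of the resolution exactly when $D\le3$.

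## 1 Introduction

The discounted policy gradient weights the transition at time $t$ by $\gamma^t$. Most implementations omit this factor, which can lead to poor policies (Thomas, 2014; Nota and Thomas, 2020). Restoring it also has a cost (Zhang et al., 2022): if episodes last $T\gg H$ steps, only about $H$ steps of each are used.

Che et al. (2023) observed that this is wasteful when late states resemble early ones. They proposed replacing $\gamma^t$ by its average over the visits to the same state. Their finite-sample guarantee, however, improves with the number $k$ of trajectories at the ordinary Monte Carlo rate, and long trajectories only reduce a truncation error. This leaves open the question behind their method: *how much data is needed before late samples improve the corrected gradient?*

A natural guess is that typical early states must be seen again later. Their method needs this, as do the finite-sample analyses of pooling that we know of. The guess is wrong, and it can be off by a factor of $H$. An early stretch of length $H$ has $H$ chances to touch another trajectory. After a single contact, the Markov property allows the two futures to be exchanged. A vanishing fraction of shared states can therefore spread the discount weight over the whole buffer.

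We prove two results.

1. **A crossing theorem** (Theorem 4.1). For every finite episodic task and every $k\ge2$, the re-threading correction attains the Cramér–Rao variance up to a remainder controlled by trajectory crossings. The bound remains informative when every state has an expected count far below one.
2. **The threshold** (Theorem 6.1). For every symmetric transitive walk, we find the buffer size at which late samples start to help, up to constants that do not depend on the walk. The lower bound covers all estimators, including learned correction networks.

On a three-dimensional grid, for example, a bounded number of episodes reduces the error of the $\gamma^t$ correction by any prescribed factor, however fine the grid. State averaging gains at most a constant factor from the same data.

## 2 Background

### Markov Decision Process

We fix a finite episodic Markov decision process, with finitely many reward values, and a policy $\pi_\theta$. The nonterminal states $\mathcal S$ are all reachable, and episodes terminate almost surely. Let $\rho$ be the initial distribution and $P$ the substochastic transition matrix on $\mathcal S$ under the policy.

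We add a root $o$ that marks both the start and the end of an episode. An episode is then a closed walk with *edges*
$$e_{-1}=(o,S_0),\qquad e_t=(S_t,A_t,R_{t+1},S_{t+1})\quad(0\le t<\tau),\qquad S_\tau=o .$$
The buffer consists of $k$ independent episodes. A continuing task fits this model if it is restarted with probability $1/T<1-\gamma$ per step and the discount is changed to $\gamma/(1-1/T)$.

### State Distributions

For $\alpha\in\{\gamma,1\}$, let $G_\alpha=(I-\alpha P)^{-1}$. The discounted occupancy, the undiscounted occupancy and their ratio are
$$\mu=\rho G_\gamma,\qquad \nu=\rho G_1,\qquad c(s)=\mu(s)/\nu(s).$$
Up to normalization, $c$ is the ideal averaging correction of Che et al. (2023).

### Policy Gradient Theorem

Given a vector-valued function $f$ of a transition, we want to estimate
$$g=\mathbb E\sum_{t<\tau}\gamma^tf(e_t).$$
If $f(s,a,r,s')=\nabla_\theta\log\pi_\theta(a|s)\,(r+\gamma v_\pi(s')-v_\pi(s))$, then $g$ is the gradient of the discounted return (Sutton et al., 1999). Our upper bounds allow any $f$, and hence any fixed critic.

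Let $\Gamma(s)=\mathbb E_s\sum_t\gamma^tf(e_t)$, with $\Gamma(o)=0$. This is the gradient critic of Tosatto et al. (2022), and it is used only in the analysis. Define
$$\delta(e_{-1})=\Gamma(S_0)-g,\qquad \delta(e_t)=f(e_t)+\gamma\Gamma(S_{t+1})-\Gamma(S_t).$$
Let $\sigma^2(s)$ be the mean of $\|\delta\|^2$ over the edge leaving $s$, and let $\sigma^2$ be its maximum over $\mathcal S\cup\{o\}$. Put
$$v_*=\sigma^2(o)+\sum_{s\in\mathcal S}\frac{\mu(s)^2}{\nu(s)}\,\sigma^2(s).$$
Then $v_*/k$ is the Cramér–Rao bound when all edge probabilities are unknown.

## 3 Related Works

Laroche and Tachet des Combes (2021) and Wang et al. (2025) study when the mismatch can be left uncorrected. We study the statistical cost of correcting it.

The estimator we analyze is a Rao–Blackwellization. For values it is due to Grünewälder and Obermayer (2011), who identified it as the minimum variance unbiased estimator. Sampling re-threadings as Euler tours is also classical (Kandel et al., 1996). Our contributions are the variance bound and the threshold.

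The benefit of pooling is well understood when states are visited often. Kallus and Uehara (2020) derive efficiency bounds for policy gradients. Yin and Wang (2020) give finite-sample efficiency for values in finite-horizon tasks. Cheikhi and Russo (2023) and Pan and Schölkopf (2026) compare temporal-difference learning with Monte Carlo asymptotically. Cheikhi and Russo also define a trajectory crossing time, which controls the asymptotic variance of advantage estimates.

The closest finite-sample result is the oracle inequality of Mou and Qian (2024), whose proof also uses Rao–Blackwellization. It credits temporal-difference learning with pooling on any set of states whose expected counts exceed a power of the horizon. In the new regime studied here, no state qualifies. They also show that rarely visited states can make the asymptotic variance unattainable.

Our proofs borrow several tools:

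- tail switching (Karlin and McGregor, 1959) and second-order U-statistics (Robins et al., 2008);
- hidden-sign constructions (Robins and Ritov, 1997) and information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020);
- the intersection theory of random walks (Erdős and Taylor, 1960; Fitzsimmons and Salisbury, 1989; Peres et al., 2017).

## 4 Crossing Theorem

### Two Existing Corrections

Write $t(e)$ and $s(e)$ for the time step and the source state of a buffered transition $e$. The existing estimators are
$$\hat g_\gamma=\frac1k\sum_e\gamma^{t(e)}f(e),\qquad \hat g_{\rm avg}=\frac1k\sum_e\hat c(s(e))\,f(e).$$
Here $\hat c(s)$ is the mean of $\gamma^{t(e)}$ over the buffered transitions leaving $s$. This is the buffer-based correction that Che et al. (2023) fit by regression. The first estimator is unbiased, with variance at most $\sigma^2(1+H)/k$.

### The Re-threading Correction

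Let $\mathcal N$ be the multiset of edges in the buffer. A *re-threading* is an ordering of these edges into $k$ episodes, with repeated edges treated as distinct. Let $w_e$ be the mean of $\gamma^{t(e)}$ over all re-threadings, and set
$$\hat g_{\rm rt}=\frac1k\sum_ew_ef(e).$$
The probability of a buffer depends only on $\mathcal N$, so $\hat g_{\rm rt}=\mathbb E[\hat g_\gamma\mid\mathcal N]$. The estimator is therefore exactly unbiased, and its variance never exceeds that of $\hat g_\gamma$.

### Variance of the Re-threading Correction

For $\alpha\in\{\gamma,1\}$ and a free parameter $B\ge0$, define
$$h_\alpha(x,y)=\frac{G_\alpha(x,y)}{\nu(y)}+\frac{G_\alpha(y,x)}{\nu(x)},\qquad h=\max\{h_\gamma,\;h_1-B\},$$
$$\chi(x)=\frac1H\sum_yG_\gamma(x,y)h(x,y),\qquad \bar\chi=\frac1H\sum_x\mu(x)\chi(x),\qquad\chi_\infty=\max_x\chi(x).$$
Informally, $\chi(x)$ is the number of episodes needed to cross a trajectory of length $H$ started at $x$. The estimator does not use any of these quantities.

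**Theorem 4.1 (Crossing Theorem).** *There is a universal constant $C$ such that, for every task, every $k\ge2$ and every $B\ge0$,*
$$0\le\mathbb E\|\hat g_{\rm rt}-g\|^2-\frac{v_*}k\le\frac{C\sigma^2H}k\left[\min\left\{\sqrt{\frac{\bar\chi}k},\ \frac{\chi_\infty}k\log\Big(e+\frac k{\chi_\infty}\Big)\right\}+e^{-k/(48B)}\right].$$
*The exponential term is zero when $B=0$.*

The proof is in Appendix A. The error of $\hat g_\gamma$ beyond its efficient part is a sum of products. One factor is centered given the future, and the other is centered given the past. If another episode crosses between the two factors, switching tails moves them into independent episodes. They then average out over *pairs* of episodes.

The crossing parameter is controlled by the squared Hilbert–Schmidt norm of the normalized resolvent $G_\gamma/H$ on $L^2(\nu)$:
$$\kappa=\frac1{H^2}\sum_{x,y}\frac{\nu(x)}{\nu(y)}\,G_\gamma(x,y)^2 .$$

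**Corollary 4.2.** *Suppose $G_1(x,y)\le C_0\,(G_\gamma(x,y)+\nu(y))$ for all $x,y$, where $C_0\ge1$. Then*
$$\mathbb E\|\hat g_{\rm rt}-g\|^2\le\frac{v_*}k+\frac{C\sigma^2H}k\left[\sqrt{\frac{2C_0\,\kappa\,\max_sc(s)}k}+e^{-k/(96C_0)}\right].$$

*Proof.* Take $B=2C_0$, so that $h\le C_0h_\gamma$. With $u(x,y)=G_\gamma(x,y)/\nu(y)$,
$$\bar\chi\le \frac{C_0\max c}{H^2}\sum_{x,y}\nu(x)\nu(y)\,u(x,y)\big(u(x,y)+u(y,x)\big)\le2C_0\,\kappa\max c,$$
by Cauchy–Schwarz. ∎

The hypothesis says that the chain largely forgets its starting point on the scale of the horizon. The corollary needs neither reversibility nor a lower bound on any occupancy.

## 5 Algorithm

The buffer's edges form a directed multigraph in which every vertex has equal in-degree and out-degree. Re-threadings are its Euler tours from $o$.

> **Algorithm 1: Sampled re-threading correction**
>
> Repeat $M$ times, independently:
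> 1. Draw a uniform spanning tree oriented toward $o$, using Wilson's algorithm.
> 2. At each vertex, order the outgoing edges uniformly at random, with the tree edge (if any) last.
> 3. Walk from $o$, always taking the first unused edge. Record each transition's time step within its episode.
>
> Weight each transition by the mean of its $M$ values of $\gamma^t$.

**Proposition 5.1.** *For a buffer with $E$ edges, Algorithm 1 takes expected time $O(ME^2)$. Its gradient estimate is unbiased, and its variance exceeds that of $\hat g_{\rm rt}$ by at most $\sigma^2H/(Mk)$.*

The proof is in Appendix A.5. With $M=\lceil H\rceil$, the upper bounds of the next section also hold for Algorithm 1.

## 6 The Threshold

### Tasks on a Random Walk

Let $W$ be a symmetric stochastic matrix on a set $\mathcal X$ of $n$ *positions*, with eigenvalues $\lambda_j$. Assume that the permutations preserving $W$ act transitively, as they do for any symmetric walk on a finite group. For $L\ge1$, put
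$$K_L=\big(I-(1-1/L)W\big)^{-1},\qquad\kappa_p(L)=\operatorname{tr}\big[(K_L/L)^p\big]=\sum_j\big(1+(L-1)(1-\lambda_j)\big)^{-p}.$$
We write $\kappa_p=\kappa_p(H)$. Thus $\kappa_p=\operatorname{tr}R^p$ for the normalized resolvent $R=(1-\gamma)(I-\gamma W)^{-1}$.

Fix $T\ge2H$. The class $\mathcal M(W)$ consists of all tasks with the following properties.

- A state is a position together with a bit $\xi\in\{\pm1\}$. The initial position is uniform.
- For some $L\in[1,H]$, from every state, the position makes a $W$-step with probability $1-1/L$. It is relocated uniformly with probability $1/L-1/T$. Otherwise the episode ends.
- Every state has $\nu(s)\ge T/(4n)$, and $\sigma^2\le2$.

The bit dynamics, actions and rewards are otherwise arbitrary. Let $\operatorname{Risk}(\hat g)$ be the supremum of $\mathbb E\|\hat g-g\|^2$ over $\mathcal M(W)$. An estimator may know $W,\gamma,T$, the policy and $f$. Let $m=kT/H$ be the expected size of the buffer, measured in horizons.

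**Theorem 6.1 (Threshold for Late Samples).** *For every such $W$ and every $k\ge2$, the following hold, with $C$ universal.*

*(a) The existing corrections satisfy*
$$\frac H{3k}\le\operatorname{Risk}(\hat g_\gamma)\le\frac{4H}k,\qquad\operatorname{Risk}(\hat g_{\rm avg})\ge\frac H{4k}\cdot\frac1{1+m/\kappa_1}.$$

*(b) The re-threading correction satisfies*
$$\operatorname{Risk}(\hat g_{\rm rt})\le\frac{CH}k\left[\frac1H+\frac HT+\frac{\kappa_2}m\log\Big(e+\frac m{\kappa_2}\Big)+e^{-k/384}\right].$$

*(c) Every estimator has risk at least $\max\{1,H^2/T\}/(48k)$. It also has risk at least $L/(768k)$ for every $L\in[1,H]$ with $kT/L\le2^{-10}\kappa_2(L)$. In particular,*
$$m\le2^{-10}\kappa_2\quad\Longrightarrow\quad\operatorname{Risk}(\hat g)\ge\frac H{768k}\quad\text{for every }\hat g .$$

The proofs are in Appendices B and C. To read the theorem, fix a target risk $\varepsilon H/k$ with $\varepsilon<1/768$, and let $k$, $H$ and $T/H$ exceed a constant depending only on $\varepsilon$. The target is then attainable when $m\ge C_\varepsilon\kappa_2$ and unattainable when $m\le2^{-10}\kappa_2$.

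The threshold has a direct meaning. By Lemma C.1, two independent $W$-trajectories of mean length $H$ meet with probability of order $1/\kappa_2$.

### Counterexample

The lower bound uses a many-state version of the two-state counterexample of Che et al. (2023). There are two modes with opposite rewards, and every episode starts in the same mode. The bit that encodes the mode is scrambled separately at each position.

The relative mode of two stretches can be read off wherever they share a position. A late stretch with no chain of crossings back to the start of an episode is equally consistent with either sign of the gradient. Below the threshold, such chains die out.

### Expanders and Grids

For the lazy simple walk on the torus $\mathbb Z_N^D$, we have $1-\lambda_j\asymp|j|^2/N^2$ for integer vectors $j\in(-N/2,N/2]^D$. Take the diffusive horizon $H=N^2$. Then $\kappa_p\asymp\sum_j(1+|j|^2)^{-p}$. The table lists the resulting orders, with constants depending on $D$ or on the spectral gap.

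| Walk | Averaging needs $m\gtrsim\kappa_1$ | Optimal threshold $m\asymp\kappa_2$ |
|---|---|---|
| Grid, $D=1$ | $1$ | $1$ |
| Grid, $D=2$ | $\log N$ | $1$ |
| Grid, $D=3$ | $N$ | $1$ |
| Grid, $D=4$ | $N^2$ | $\log N$ |
| Grid, $D\ge5$ | $N^{D-2}$ | $N^{D-4}$ |
| Expander, any $H$ | $1+n/H$ | $1+n/H^2$ |

The critical dimension is therefore four. For $D=3$, the gain occurs while the buffer visits only a fraction $O(m/N)$ of the states.

The gain on grids does not depend on relocation. For the plain walk with a uniform start and termination probability $1/T$, we have $W^t(x,y)\le C_D/n$ for $t\ge H$. Hence $G_1(x,y)\le4G_\gamma(x,y)+C_D\nu(y)$, and Corollary 4.2 applies with $\kappa\le\kappa_2$ and $c\le H/T$.

For expanders and high-dimensional grids, the theorem determines the whole risk curve up to a logarithm.

**Corollary 6.2.** *Suppose $\kappa_2\le b\,(1+n/H^2)$ with $b\ge1$, and $k\ge\max\{2,384\log H\}$. Up to a factor $O(b\log(eH))$, the minimax risk is*
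$$\frac1k\min\Big\{H,\ 1+\frac{H^2}T+\frac n{kT}\Big\},$$
*and $\hat g_{\rm rt}$ attains it.*

*Proof.* For the upper bound, use (b) together with $H\kappa_2/m\le b(H^2+n)/(kT)$ and $x\log(e+1/x)\lesssim(x+1/H)\log(eH)$. Also use $\operatorname{Risk}(\hat g_{\rm rt})\le\operatorname{Risk}(\hat g_\gamma)$.

For the lower bound, $K_L^2$ has diagonal entries at least one, so $\kappa_2(L)\ge n/L^2$. Apply (c), taking $L=\min\{H,2^{-10}n/(kT)\}$ whenever this is at least one. ∎

## 7 Conclusion

Late samples help to correct the discount-factor mismatch once trajectories cross, which can happen long before typical states recur. On every symmetric transitive walk, an exactly unbiased polynomial-time correction reaches this threshold, and no estimator does better in order.

Several limitations remain. We assume a fixed critic, Markov termination rather than a fixed time limit, and exact state matches. The logarithm in Corollary 6.2 may be removable. For general $W$, we determine the threshold but not the exact rate above it. The grid results suggest an analogue for diffusions in dimension at most three, which we have not proved.

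## A Proof of the Crossing Theorem

Episode lengths have exponential tails, and every random quantity below is polynomially bounded in those lengths. This justifies all exchanges of sums and expectations. Time indices range over nonterminal times.

### A.1 Decomposition

For an edge $e$ from $x$ to $y\in\mathcal S$, define
$$\beta(e)=\begin{cases}\gamma c(x)-c(y),&x\in\mathcal S,\\ 1-c(y),&x=o.\end{cases}$$
Let $\nu(e)$ be the expected number of uses of $e$ in an episode. Put $\zeta(y)=\sum_{e\to y}\nu(e)\beta(e)^2$, and write $\mathbb E_\zeta=\sum_y\zeta(y)\mathbb E_y$.

**Lemma A.1.** *We have $\sum_y\zeta(y)\le1$ and $\sum_{i\ge0}\gamma^{2i}\zeta P^i\le\mu$. Moreover, let $F$ be a function of a path, and let $F_v$ be its value on the part of the episode from $S_v$ onward. Then*
$$\mathbb E\sum_v\beta(e_{v-1})F_v=0,\qquad\mathbb E\sum_v\beta(e_{v-1})^2F_v=\mathbb E_\zeta F .$$

*Proof.* Since $\sum_{e\to y}\nu(e)=\nu(y)$,
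$$\sum_{e\to y}\nu(e)\beta(e)=\rho(y)+\gamma(\mu P)(y)-\mu(y)=0 .$$
Both identities now follow from the Markov property at time $v$.

The same centering gives $\zeta=\rho+\gamma^2(\nu c^2)P-\nu c^2$. Summing over states gives $\sum\zeta\le1$. Multiplying by $(I-\gamma^2P)^{-1}$ gives $\rho(I-\gamma^2P)^{-1}-\nu c^2$, which is at most $\mu$. ∎

A *stretch* is a sequence of consecutive nonterminal states. For a bounded function $r$ of stretches, define
$$\mathcal R[r]=\sum_{v\le t}\beta(e_{v-1})\,\gamma^{t-v}\,r(S_v,\dots,S_t)\,\delta(e_t).$$
This is a sum of martingale differences in $t$. It therefore has mean zero, and its second moment is at most $\sigma^2\,\mathbb E\sum_t\big(\sum_{v\le t}\beta(e_{v-1})\gamma^{t-v}r\big)^2$.

Expand the square. The terms with $v<v'$, summed over $v'$ and $t$, have the form $\beta(e_{v-1})F_v$. Their sum has mean zero by Lemma A.1. Hence
$$\mathbb E\|\mathcal R[r]\|^2\le\sigma^2\,\mathbb E_\zeta\sum_t\gamma^{2t}r(S_0,\dots,S_t)^2.\tag{1}$$

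Telescoping gives
$$\sum_t\gamma^tf(e_t)-g=\delta(e_{-1})+\sum_t\gamma^t\delta(e_t),\qquad \gamma^t-c(S_t)=\sum_{v\le t}\gamma^{t-v}\beta(e_{v-1}).$$
So the error of one episode is $Z+\mathcal R[1]$, where $Z=\delta(e_{-1})+\sum_tc(S_t)\delta(e_t)$. We have $\mathbb E\|Z\|^2=v_*$ and
$$\mathbb E\langle Z,\mathcal R[1]\rangle=\sum_sc(s)\sigma^2(s)\big(\mu(s)-c(s)\nu(s)\big)=0 .$$

Index episodes by superscripts. The sum $\sum_aZ^a$ is a function of $\mathcal N$, so
$$\mathbb E\|\hat g_{\rm rt}-g\|^2=\frac{v_*}k+\frac1{k^2}\,\mathbb E\Big\|\mathbb E\Big[\sum_a\mathcal R^a[1]\,\Big|\,\mathcal N\Big]\Big\|^2.\tag{2}$$
This proves the lower inequality of the theorem.

### A.2 Assigning Stretches to Crossings

Split the episodes into sets $\mathcal I$ and $\mathcal J$ whose sizes differ by at most one. Put $k'=|\mathcal J|\ge k/3$. Fix $\ell>0$, and call a stretch *long* if it has more than $\ell$ states.

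For a long stretch $\omega=(\omega_0,\dots,\omega_{d-1})$ and $b\in\mathcal J$, let
$$Y_b(\omega)=\frac1d\sum_{i<d}\frac{\#\{j:S^b_j=\omega_i\}}{\nu(\omega_i)} .$$
For fixed $\omega$, these variables are i.i.d., nonnegative and of mean one.

Go through $\mathcal J$ in order. Let $\phi_b(\omega)$ be the largest number in $[0,2/k']$ for which $\sum_{b'\le b}\phi_{b'}Y_{b'}\le1$. It depends only on $\omega$ and on the episodes of $\mathcal J$ up to $b$. Put $r=1-\sum_b\phi_bY_b\in[0,1]$. For stretches that are not long, put $\phi_b=0$ and $r=1$. Then
$$\sum_{a\in\mathcal I}\mathcal R^a[1]=\sum_{a\in\mathcal I}\mathcal R^a[r]+\sum_{a\in\mathcal I,\,b\in\mathcal J}\ \sum_{i,j}Q_{aibj},\tag{3}$$
where
$$Q_{aibj}=\frac{\mathbf 1\{S^a_i=S^b_j\}}{\nu(S^a_i)}\sum_{v\le i\le t}\frac{\phi_b(S^a_v,\dots,S^a_t)}{t-v+1}\,\beta(e^a_{v-1})\,\gamma^{t-v}\,\delta(e^a_t).$$

One quantity will bound both parts of (3). Let $w(d)=1/\max\{d,\ell\}$, and note that $\sum_{d>i}w(d)^2\le3w(i+1)$. Define
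$$\Theta=H\sum_{i\ge0}\gamma^{2i}\,w(i+1)\,\zeta P^i\chi .$$
Write $i+i'=2\min(i,i')+|i-i'|$. The symmetry of $h$ and the Markov property at time $\min(i,i')$ give
$$\mathbb E_\zeta\sum_{i,i'}\gamma^{i+i'}h(S_i,S_{i'})\sum_{d>\min(i,i')}w(d)^2\le6\Theta.\tag{4}$$

### A.3 The Unassigned Part

Fix a long stretch $\omega$ with $d$ states. We have $r(\omega)=0$ unless $\sum_bY_b<k'/2$. For $Y\ge0$ with mean one and $s\ge0$, we have $\mathbb Ee^{-sY}\le\exp(-s+s^2\mathbb EY^2/2)$. Chernoff's bound therefore gives
$$\mathbb E\,r(\omega)^2\le\exp\big(-k'/(8\,\mathbb EY_b^2)\big).$$

The product of the numbers of visits to $x$ and to $y$ in one episode has mean at most $\nu(x)\nu(y)h_1(x,y)$. Hence $\mathbb EY_b^2\le B+\Delta(\omega)$, where
$$\Delta(\omega)=w(d)^2\sum_{i,i'<d}h(\omega_i,\omega_{i'}).$$
Using $B+\Delta\le2\max(B,\Delta)$ and $e^{-x}\le1/(ex)$, we obtain
$$\mathbb E\,r(\omega)^2\le e^{-k'/(16B)}+6\Delta(\omega)/k' .$$

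Given the episodes in $\mathcal J$, the variables $\mathcal R^a[r]$ are independent and centered. Apply (1), then average over $\mathcal J$. Stretches that are not long contribute at most $\ell$. For the others, use $\gamma^{2(d-1)}\le\gamma^{i+i'}$ and (4). This gives
$$\mathbb E\Big\|\sum_{a\in\mathcal I}\mathcal R^a[r]\Big\|^2\le\sigma^2|\mathcal I|\Big(\ell+He^{-k'/(16B)}+\frac{36\Theta}{k'}\Big).\tag{5}$$

### A.4 The Switched Part

On buffers with $S^a_i=S^b_j\in\mathcal S$, let $\iota_{aibj}$ exchange the tails $(e^a_i,e^a_{i+1},\dots)$ and $(e^b_j,e^b_{j+1},\dots)$. On other buffers, let it be the identity. This is an involution that preserves $\mathcal N$, and hence preserves probabilities. So $Q'=\sum Q_{aibj}\circ\iota_{aibj}$ has the same conditional mean given $\mathcal N$ as $\sum Q_{aibj}$.

After the switch, the edge at time $t\ge i$ of episode $a$ is $e^b_u$, where $u=j+t-i$. Therefore
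$$Q'=\sum_{b,u}\Big(\sum_{a,v}\beta(e^a_{v-1})\,\Omega_{avbu}\Big)\delta(e^b_u),\qquad \Omega_{avbu}=\sum_{i\ge v}\sum_{j\le u}\frac{\mathbf 1\{S^a_i=S^b_j\}}{\nu(S^a_i)}\,\frac{\phi'\,\gamma^{d-1}}d .$$
Here $d=i-v+u-j+1$. The multiplier $\phi'$ is $\phi_b$ evaluated at the stretch $(S^a_v,\dots,S^a_i,S^b_{j+1},\dots,S^b_u)$, with the states of episode $b$ replaced by $(S^b_0,\dots,S^b_j,S^a_{i+1},\dots)$.

Thus $\Omega_{avbu}$ depends only on

- episode $a$ from $S^a_v$ onward, through a function that does not depend on $a$ or $v$;
- episode $b$ up to $S^b_u$;
- the episodes of $\mathcal J$ before $b$.

Given the episodes in $\mathcal I$, the outer sum is therefore a sum of martingale differences in the lexicographic order of $(b,u)$. Given the episodes in $\mathcal J$, Lemma A.1 shows that the contributions of different $a$ to the inner sum are centered, and they are independent. It also shows that the cross terms $v\ne v'$ sum to zero in mean. Consequently
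$$\mathbb E\|Q'\|^2\le\sigma^2|\mathcal I|\,k'\Big(\frac2{k'}\Big)^2\,\mathbb E_\zeta\mathbb E'\sum_u\Big(\sum_i\sum_{j\le u}\gamma^{i+u-j}\,w(i+u-j+1)\,\frac{\mathbf 1\{S_i=S'_j\}}{\nu(S_i)}\Big)^2 ,$$
where $\mathbb E'$ averages over an independent episode $S'$ started from $\rho$. We used $0\le\phi'/d\le2w(d)/k'$.

Expand the square into pairs $(i,j)$ and $(i',j')$, and put $d_0=\min(i,i')+u-\max(j,j')+1$. Both factors $w$ are at most $w(d_0)$. The total power of $\gamma$ is at least $i+i'+|j-j'|$. Summing over $u$ thus yields at most $\sum_{d>\min(i,i')}w(d)^2$. Moreover,
$$\mathbb E'\sum_{j,j'}\gamma^{|j-j'|}\,\frac{\mathbf 1\{S'_j=x,\ S'_{j'}=y\}}{\nu(x)\nu(y)}\le h_\gamma(x,y)\le h(x,y).$$
By (4),
$$\mathbb E\|Q'\|^2\le24\,\sigma^2|\mathcal I|\,\Theta/k'.\tag{6}$$

### A.5 Completing the Proofs

Conditional expectation is a contraction in $L^2$. Combine (3), (5) and (6), and repeat the argument with $\mathcal I$ and $\mathcal J$ exchanged. The remainder in (2) is then at most
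$$\frac{4\sigma^2}k\Big(\ell+\frac{180\,\Theta}k+He^{-k/(48B)}\Big).$$

Lemma A.1 gives $\Theta\le H^2\bar\chi/\ell$. Taking $\ell=H\sqrt{\bar\chi/k}$ proves the first bound in the minimum.

For $\ell\le H$, Lemma A.1 also gives
$$\Theta\le H\chi_\infty\sum_i\gamma^{2i}w(i+1)\le H\chi_\infty\big(3+\log(H/\ell)\big),$$
where we split the sum at $i+1=\ell$ and at $i+1=H$. Taking $\ell=H\min\{1,\chi_\infty/k\}$ proves the second bound. This proves Theorem 4.1. ∎

*Proof of Proposition 5.1.* By the BEST theorem (van Aardenne-Ehrenfest and de Bruijn, 1951), Euler tours from $o$ correspond bijectively to orderings of the outgoing edges whose last edges, at the vertices other than $o$, form a tree oriented toward $o$. Every tree is compatible with the same number of orderings. Each round therefore draws a uniform re-threading.

It follows that the estimate has conditional mean $\hat g_{\rm rt}$. Its additional variance is $1/M$ times the difference between the variances of $\hat g_\gamma$ and $\hat g_{\rm rt}$. By (1) and (2), that difference is at most $\mathbb E\|\mathcal R[1]\|^2/k\le\sigma^2H/k$.

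The expected number of steps in Wilson's algorithm is at most twice the largest expected hitting time (Wilson, 1996). The random walk on our multigraph uses every edge with frequency $1/E$. By Kac's formula, the expected time from the head of an edge to its tail is at most $E$. All expected hitting times are therefore at most $E^2$. ∎

## B Proof of Theorem 6.1(b)

Positions form a Markov chain with the symmetric kernel $\bar P=(1-1/L)W+(1/L-1/T)\Pi$, where $\Pi$ has all entries $1/n$. Since $W\Pi=\Pi W=\Pi$ and $L\le H$, we have entrywise
$$\bar P^t\le\gamma^tW^t+(1-1/T)^t\,\Pi .$$
So the discounted and undiscounted Green functions of the position are at most $K_H+H/n$ and $K_H+T/n$, respectively.

For states with positions $x$ and $y$, the bound $\nu\ge T/(4n)$ gives
$$h_\gamma\le\frac{8n}T\Big(K_H(x,y)+\frac Hn\Big),\qquad h_1\le\frac{8n}TK_H(x,y)+8 .$$
Take $B=8$. Symmetry and transitivity give $\sum_yK_H(x,y)^2=H^2\kappa_2/n$. Since $\kappa_2\ge1$,
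$$\chi_\infty\le\frac{8n}{HT}\sum_y\Big(K_H(x,y)+\frac Hn\Big)^2=\frac{8H(\kappa_2+3)}T\le\frac{32H\kappa_2}T .$$
Thus $\chi_\infty/k\le32\kappa_2/m$.

Finally, $\mu(s)\le H/n$ and $\sum_s\mu(s)\le H$, so $v_*\le2(1+4H^2/T)$. The function $x\log(e+1/x)$ is increasing, so Theorem 4.1 gives (b). ∎

## C Proof of Theorem 6.1(a) and (c)

### C.1 Legs

Fix $L\in[1,H]$. A *leg* is a $W$-walk from a uniform position that stops with probability $1/L$ after each position. Its mean number of positions is $L$, and its law is invariant under time reversal.

The positions in an episode are a concatenation of i.i.d. legs. The number of legs is geometric with mean $T/L$ and is independent of the legs themselves.

For $A\subseteq\mathcal X$, let $p(A)$ be the probability that a leg meets $A$. We identify a leg with its range when it is the argument of $p$. Let $q$ be the probability that two independent legs meet. The first part of the next lemma is a standard intersection estimate, which we prove for completeness.

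**Lemma C.1.** *We have $1/(4\kappa_2(L))\le q\le64/\kappa_2(L)$. Moreover, for a leg $\omega$ with $|\omega|$ steps and any $A\subseteq\mathcal X$,*
$$\mathbb E[\,p(\omega);\ \omega\text{ meets }A]\le2q\,p(A),\qquad\mathbb E[\,|\omega|;\ \omega\text{ meets }A]\le2L\,p(A).$$

*Proof.* For independent legs $\omega,\omega'$, let $X=\#\{(i,j):\omega_i=\omega'_j\}$. Put $\mathsf b=\sum_yK_L(x,y)^2=L^2\kappa_2(L)/n$. Then
$$\mathbb EX=\frac{L^2}n,\qquad\mathbb EX^2\le\sum_{x,y}\Big(\frac{2L}nK_L(x,y)\Big)^2=\frac{4\mathsf bL^2}n .$$
The second moment method gives the lower bound on $q$.

Let $X_{ij}=\mathbb E[X\mid\omega_{\le i},\omega'_{\le j}]$. On the event $\omega_i=\omega'_j$, counting only future intersections gives $X_{ij}\ge\mathsf b$. Doob's $L^2$ inequality, applied once in each index, gives $\mathbb E\sup_{i,j}X_{ij}^2\le16\,\mathbb EX^2$ (Cairoli, 1970). Hence $q\le16\,\mathbb EX^2/\mathsf b^2\le64/\kappa_2(L)$.

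If $\omega$ meets $A$, it is covered by two parts: the part from its first visit to $A$ onward, and the part up to its last visit. By the strong Markov property, the first part is a leg started at the hitting point. By time reversal, so is the second part when read backward. By transitivity, the means of $p$ and of the length of a leg are $q$ and $L$ from every starting point. Both functions are subadditive, which proves the last two inequalities. ∎

### C.2 The Hard Tasks

The actions are $\pm1$ and do not affect the dynamics. The policy is $\pi_\theta(a|s)\propto e^{\theta a}$ at $\theta=0$, so the score of action $a$ is $a$. In all the tasks below, the mean reward is odd in $a$. Hence $v_\pi=0$, the exact actor-critic term is $f=ar$, and $g$ is the true policy gradient.

Take $\eta\in\{\pm1\}^{\mathcal X}$ and a number $\epsilon$ with $\epsilon^2\le1/(4L)$. The *mode* of state $(x,\xi)$ is $z=\eta_x\xi$. The initial mode is $+1$. A $W$-step preserves the mode, and a relocation redraws it uniformly. The reward is $\pm1$ with mean $\epsilon za$, drawn independently of the next state.

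For each $\eta$, this is a Markov decision process, with
$$\Gamma(s)=\epsilon z\bar L,\qquad g=\epsilon\bar L,\qquad\bar L=\frac1{1-\gamma(1-1/L)}\in[L/2,L].$$
The mode, read as $0$ after termination, has mean squared increment at most $2/L$. So $\sigma^2\le1+2\epsilon^2L\le2$. The legs after the first give $\nu\ge(T-L)/(2n)\ge T/(4n)$. The task therefore belongs to $\mathcal M(W)$.

### C.3 Proof of (a)

The upper bound on $\operatorname{Risk}(\hat g_\gamma)$ follows from $\sigma^2(1+H)\le4H$.

For the lower bounds, take $L=H$ and $\epsilon=0$. The values of $f$ are then independent signs, independent of the states. The variance of $\hat g_\gamma$ is $k^{-1}\sum_t\gamma^{2t}(1-1/T)^t\ge H/(3k)$.

Let $V(s)$ be the number of visits to $s$ in the buffer, and let $V_\gamma(s)$ be the sum of $\gamma^t$ over those visits. Let $A$ be the set of states whose position lies on the first leg of some episode. By Cauchy–Schwarz,
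$$\mathbb E\,\hat g_{\rm avg}^2=\frac1{k^2}\,\mathbb E\sum_{s:V(s)>0}\frac{V_\gamma(s)^2}{V(s)}\ge\frac{\big(\mathbb E\sum_{s\in A}V_\gamma(s)\big)^2}{k^2\,\mathbb E\sum_{s\in A}V(s)} .$$
The first legs alone give $\mathbb E\sum_AV_\gamma\ge kH/2$.

A leg visits $H/K_H(x,x)=n/\kappa_1$ distinct positions on average. Every other leg is independent of it and has uniform marginals. Hence
$$\mathbb E\sum_{s\in A}V(s)\le k\Big(H+\frac{kT}{\kappa_1}\Big)=kH\Big(1+\frac m{\kappa_1}\Big).$$
Substituting proves (a). ∎

### C.4 Proof of (c)

We use two elementary facts. First, if two priors have $g=+g_0$ and $g=-g_0$, then every estimator has risk at least $g_0^2(1-\mathrm{TV})$, where TV is the total variation distance between the two laws of the data. Second, for $|\epsilon|\le1/2$, the KL divergence between signs with means $\epsilon$ and $-\epsilon$ is at most $3\epsilon^2$.

Suppose $kT/L\le2^{-10}\kappa_2(L)$. Draw $\eta$ uniformly, and compare $\epsilon=\pm\epsilon_0$, where $\epsilon_0^2=1/(48kL)$. Reveal the leg boundaries to the estimator. The positions and boundaries have the same law under both hypotheses.

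Join two legs if they share a position. Call a component of this graph *exposed* if it contains the first leg of an episode. Let $U$ be the total number of steps in exposed components.

**Only exposed steps carry information.** Condition on the positions and boundaries. Different components involve disjoint coordinates of $\eta$ and different modes, so their data are independent.

In a component that is not exposed, flip all its modes and all its coordinates of $\eta$. This preserves the prior and every observed bit, and it reverses every mean reward. The data of such a component therefore have the same law under both hypotheses.

In the exposed components, reveal the modes as well. The conditional KL divergence is then at most $3\epsilon_0^2U$.

**Few steps are exposed.** Condition on the total number $\Lambda$ of legs. Every exposed leg ends a chain of distinct legs $\omega^0,\dots,\omega^j$, in which $\omega^0$ is a first leg and consecutive legs meet. There are at most $k\Lambda^j$ choices of indices for such a chain.

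Fix one choice with $j\ge1$, and integrate out $\omega^j,\omega^{j-1},\dots,\omega^0$ in turn. Lemma C.1 gives
$$\mathbb E\big[\,|\omega^j|;\ \text{consecutive legs meet}\,\big]\le2L\,(2q)^{j-1}q=L(2q)^j .$$
The final bound also holds for $j=0$. So whenever $\Lambda\le1/(4q)$,
$$\mathbb E[U\mid\Lambda]\le kL\sum_{j\ge0}(2q\Lambda)^j\le2kL .$$

By Markov's inequality and Lemma C.1, $\mathbb P(\Lambda>1/(4q))\le4qkT/L\le1/4$. Applying Markov's inequality again gives $\mathbb P(U\le8kL)\ge9/16$.

On the event $U\le8kL$, the conditional KL divergence is at most $1/2$. By Pinsker's inequality, the conditional total variation is at most $1/2$. Overall, $\mathrm{TV}\le3/4$, so the risk is at least
$$\frac14\Big(\frac{\epsilon_0L}2\Big)^2=\frac L{768k}.$$

**The two remaining terms.** Take $L=1$, with all bits after time $0$ independent and uniform.

First let the initial bit have mean $\pm\epsilon$, and let the reward be $\xi a$. Then $g=\pm\epsilon$ and $\sigma^2\le1$, and the KL divergence is at most $3\epsilon^2k$. Choosing $\epsilon^2=1/(6k)$ gives risk at least $1/(12k)$.

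Next let the initial bit be uniform, and let the reward be a sign with mean $\pm\epsilon a$. Then $|g|\ge\epsilon H/2$ and $\sigma^2\le1+\epsilon^2H^2/T$, and the KL divergence is at most $3\epsilon^2kT$. Choosing $\epsilon^2=1/(6kT)$ gives risk at least $H^2/(48kT)$.

Both pairs of tasks lie in $\mathcal M(W)$. This proves (c). ∎
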